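# Coloring the Edges of a Directed Multigraph without Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-cycle coloring of a directed graph is an edge coloring in which every color class consists of node-disjoint directed paths and directed cycles of length at least $k$. Bläser and Manthey used such a coloring, with two colors and $k=3$, to approximate maximum weight 3-cycle covers. We ask how many colors are needed when the degrees are arbitrary.

Let $k\ge3$, and consider loopless directed multigraphs with in- and outdegrees at most $\Delta$, where $\Delta\ge2$, and edge multiplicities at most $\mu\le\Delta$. We prove that $\Delta+\lceil (k\log\Delta)^C\mu^2/\Delta\rceil$ colors always suffice, where $C$ is an absolute constant, and that $\Delta+\lceil\mu^2/(4\Delta)\rceil$ colors may be necessary. Thus, for fixed $k$ and large $\Delta$, a single spare color removes all short cycles until the multiplicity reaches $\Delta^{1/2-o(1)}$, and the exponent $\frac12$ is optimal. For $k=3$ and graphs without parallel edges, $\Delta+1$ colors suffice for every $\Delta$.

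## 1 Introduction

Unless stated otherwise, graphs in this paper are finite, directed, and loopless, and they may have parallel edges. A *$(\Delta,\mu)$-graph* is a graph in which all in- and outdegrees are at most $\Delta$ and at most $\mu$ edges have the same tail and the same head. We call a graph *simple* if it has no parallel edges. A simple graph may contain 2-cycles.

By König's theorem, the edges of a $(\Delta,\mu)$-graph can be split into $\Delta$ collections of node-disjoint paths and cycles. The theorem gives no control over the lengths of the cycles. We call an edge coloring a *$k$-cycle coloring* if each color class is a collection of node-disjoint paths and cycles of length at least $k$. The least number of colors in such a coloring of $G$ is denoted by $\chi_k(G)$. We study how far $\chi_k(G)$ can exceed $\Delta$, and we determine the worst case up to a factor polynomial in $k$ and $\log\Delta$.

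### 1.1 Previous Results

Bläser and Manthey [5, Lemma 2] showed that $\chi_3(G)\le2$ for simple graphs with in- and outdegrees at most two and total degrees at most three. They apply this to the union of a cycle cover and a matching, and they extend the heavier color class to a 3-cycle cover. Later algorithms for maximum weight tours and 3-cycle covers pass through regular multigraphs of large degree, obtained by scaling the solution of a linear program (see Kaplan et al. [9] and Bläser et al. [6]). We are not aware of a study of $\chi_k$ in terms of degree and multiplicity.

Much more is known if cycles are forbidden altogether, which is the linear arboricity problem. Nakayama and Péroche [13] conjectured that $\Delta+1$ collections of paths suffice for simple $\Delta$-regular directed graphs. He et al. [8] pointed out two small counterexamples. Alon [1] proved the bound $(1+o(1))\Delta$, and Alon and Spencer [2] obtained a polynomially smaller error term. For simple undirected graphs with $n$ nodes and maximum degree $D$, Lang and Postle [11] proved the bound $D/2+O(\sqrt D\log^4D)$, and Christoph et al. [7] proved $D/2+O(\log n)$. A recent preprint [16] obtains the conjectured value $\lceil (D+1)/2\rceil$ for all large $D$.

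The undirected theorems do not respect prescribed directions. More importantly, the two problems behave differently on multigraphs. The complete directed graph on $n$ nodes with every edge taken $\mu$ times has $\Delta=\mu(n-1)$ and requires at least $\mu n=\Delta+\mu$ collections of paths. Hence no bound on linear arboricity can bring the excess below $\mu$.

### 1.2 Our Results

We show that the excess is governed by $\mu^2/\Delta$ once long cycles are allowed. There is an absolute constant $C$ such that, for all $k\ge3$, $\Delta\ge2$, and $1\le\mu\le\Delta$,
$$\Delta+\left\lceil\frac{\mu^2}{4\Delta}\right\rceil\ \le\ \max_G\chi_k(G)\ \le\ \Delta+\left\lceil (k\log\Delta)^C\,\frac{\mu^2}{\Delta}\right\rceil ,$$
where $G$ ranges over all $(\Delta,\mu)$-graphs and $\log$ is the binary logarithm (Theorems 1 and 2). Neither bound depends on the number of nodes.

In particular, $\Delta+1$ colors suffice if $\mu\le\sqrt\Delta/(k\log\Delta)^{C/2}$, and they do not always suffice if $\mu>2\sqrt\Delta$. For simple graphs of large degree, $\Delta+1$ colors exclude all cycles shorter than a fixed positive power of $\Delta$. The upper bound is an existence statement, and we make no claim about running time.

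For simple graphs and $k=3$, we prove the bound $\Delta+1$ for all $\Delta$. We also extend the lemma of Bläser and Manthey to every even number of colors (Theorem 3) and show that the extension fails for three colors.

## 2 An Upper Bound for $k$-Cycle Colorings

We first fix the notation for this section. Let $G$ be a $(\Delta,\mu)$-graph with $\Delta\ge 2$, and let $k\ge3$. Put
$$L=\lceil C_1k^{12}\ln\Delta\rceil,\qquad \lambda=L^{100},\qquad t=L^{95},\qquad s=\lceil L^{106}\mu^2/\Delta\rceil,$$
where $C_1$ is a sufficiently large absolute constant. We make no attempt to optimize the exponents. Until the proof of Theorem 1, we assume that
$$\Delta\ge L^{110}\mu, \tag{1}$$
and our aim is to find a $k$-cycle coloring with $\Delta+s$ colors.

We may assume that all in- and outdegrees equal $\Delta$. To see this, add a reversed copy of $G$, and let $v'$ be the copy of $v$. Insert $(v,v')$ if the outdegree of $v$ is less than $\Delta$, and insert $(v',v)$ if its indegree is less than $\Delta$. This reduces every positive deficiency by one and creates no parallel edges. Repeat until the graph is regular.

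Split each node into an *out-port* and an *in-port*. An edge $(u,v)$ joins the out-port of $u$ to the in-port of $v$. The result is a $\Delta$-regular bipartite multigraph $B$, whose edges we identify with those of $G$. For a set $S$ of ports, $S^{+1}$ and $S^{-1}$ denote its out-ports and its in-ports. For a subgraph $\Gamma$ of $B$, we write $\partial_\Gamma S$ for the set of edges of $\Gamma$ with exactly one end in $S$. A set is *connected* in $\Gamma$ if it is nonempty and induces a connected subgraph.

### 2.1 The Construction

Following Alon and Spencer [2], we give the nodes random labels and classify the edges by the difference of the labels at their ends. The degrees in the resulting classes fluctuate, and paying for these fluctuations with extra colors would be far too expensive. We use a second label to collect the surplus of all classes in one additional class.

Choose a prime $p$ with $\Delta^{29}\le p\le\Delta^{30}$. Let $0=q_0<\dots<q_m=1$ be the fractions in $[0,1]$ with denominator less than $k$. Partition $\mathbb Z_p=\{0,\dots,p-1\}$ into the intervals
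$$I_j=\{x\mid q_{j-1}\le x/p<q_j\},\qquad 1\le j\le m.$$
We have $m\le k^2$ and $|I_j|\ge p/(k-1)^2-1\ge p/k^2$. Define
$$H_j=I_j\times\mathbb Z_p,\quad R_j=I_j\times I_1,\quad \alpha_j=\frac{|H_j|}{p^2},\quad \beta_j=\frac{|R_j|}{p^2},\quad d_j=\Big\lfloor\Big(\alpha_j-\frac{\beta_j}2\Big)\Delta\Big\rfloor .$$
Note that $\beta_j\ge k^{-4}$.

Each node $v$ receives a *label* $\varphi(v)\in\mathbb Z_p^2$ and a *type* in $\{1,\dots,m\}$, and its ports inherit both. The *difference* of $e=(u,v)$ is $\delta(e)=\varphi(v)-\varphi(u)$. Figure 1 shows the construction.

> 1. Choose labels and types according to Lemma 7. In particular, both coordinates of every difference are nonzero.
> 2. For each $j$, take the edges with difference in $H_j$, and discard some of those with difference in $R_j$. Do this so that, in the resulting set $E_j$, ports of type $j$ have degree between $d_j-s$ and $d_j$, and all other ports have degree exactly $d_j$.
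> 3. Let $E_0$ be the set of all discarded edges.
> 4. Color $E_0,\dots,E_m$ by König's theorem, using disjoint sets of colors.
>
> **Fig. 1.** The construction

**Lemma 1.** *If steps 1 and 2 can be carried out, then $\chi_k(G)\le\Delta+s$.*

*Proof.* Suppose that $\ell$ nonzero elements of $I_j$ sum to zero modulo $p$, where $1\le\ell<k$. Their average, divided by $p$, is a fraction with denominator $\ell$. Since $p>k$ is prime, it lies strictly between $q_{j-1}$ and $q_j$, a contradiction.

The differences along a cycle sum to zero. The first coordinate therefore shows that none of $E_1,\dots,E_m$ contains a cycle shorter than $k$. The second coordinate shows the same for $E_0$. The set $E_j$ needs at most $d_j$ colors. Since every port has just one type, $E_0$ needs at most $\Delta-\sum_jd_j+s$ colors. □

Step 2 is a flow problem. To describe its cuts, fix $j$ and a sign $\epsilon\in\{+1,-1\}$, and omit the index $j$. Define $\theta$ by $d=(\alpha-\theta\beta)\Delta$. By (1), we have $\frac12\le\theta\le\frac34$. The function
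$$\kappa=\mathbf 1_H-\theta\,\mathbf 1_R-d/\Delta$$
on $\mathbb Z_p^2$ has mean zero and values in $[-1,1]$. For $e\in\partial_BS$, let $\sigma_S(e)=1$ if the out-port of $e$ lies in $S$, and let $\sigma_S(e)=-1$ otherwise. Set
$$\Psi_\Gamma(S)=\sum_{e\in\partial_\Gamma S}\Big(\tfrac14\mathbf 1_R(\delta(e))+\epsilon\,\sigma_S(e)\,\kappa(\delta(e))\Big).$$
This quantity is additive over edge-disjoint subgraphs, and also over the components of the subgraph of $\Gamma$ induced by $S$.

**Lemma 2.** *Step 2 can be carried out if, for all $j$ and $\epsilon$ and all sets $S$ that are connected in $B$,*
$$\Psi_B(S)+s\cdot|\{x\in S^\epsilon\mid x\text{ has type }j\}|\ \ge\ 0. \tag{2}$$

*Proof.* By additivity, (2) holds for all sets $S$. Fix $j$. Put $s(x)=s$ for ports of type $j$ and $s(x)=0$ otherwise.

Direct $B$ from the out-ports to the in-ports. Give each edge $e$ the lower bound $l(e)=\mathbf 1_{H\setminus R}(\delta(e))$ and the upper bound $u(e)=\mathbf 1_H(\delta(e))$. Add a hub with an edge to every out-port and an edge from every in-port. The hub edge at $x$ has bounds $d-s(x)$ and $d$. An integral circulation in this network yields $E_j$.

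By Hoffman's theorem (see [15]), such a circulation exists if, for every set of nodes of the network, the lower bounds of the entering edges sum to at most the upper bounds of the leaving edges. Let $O$ and $I$ be the sets of edges of $B$ that leave and enter $S$. Regularity gives $\Delta(|S^{+1}|-|S^{-1}|)=|O|-|I|$. Thus Hoffman's conditions for $S$ and for its complement, which contains the hub, read
$$\sum_{e\in O}\Big(u(e)-\frac d\Delta\Big)+\sum_{e\in I}\Big(\frac d\Delta-l(e)\Big)+\sum_{x\in S^{+1}}s(x)\ge0,$$
$$\sum_{e\in I}\Big(u(e)-\frac d\Delta\Big)+\sum_{e\in O}\Big(\frac d\Delta-l(e)\Big)+\sum_{x\in S^{-1}}s(x)\ge0.$$
The bounds on $\theta$ imply $u(e)-d/\Delta\ge(\frac14\mathbf 1_R+\kappa)(\delta(e))$ and $d/\Delta-l(e)\ge(\frac14\mathbf 1_R-\kappa)(\delta(e))$. Hence both conditions follow from (2). □

For random labels, every summand of $\Psi_B(S)$ has the positive expectation $\beta/4$. However, the summands are dependent, and (2) must hold for all sets at once, including sets chosen after the labels are known. The rest of this section deals with these difficulties.

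### 2.2 Four Auxiliary Lemmas

We first split $B$ into sparse, highly connected subgraphs and a remainder. The idea comes from cut sparsification (Benczúr and Karger [3]), and the forests are those of Nagamochi and Ibaraki [12]. Each edge will be *owned* by one of its two ports.

**Lemma 3.** *The edges of $B$ can be partitioned into a graph $\Gamma_0$ and simple $\lambda$-edge-connected graphs, called pieces. Owners can be chosen such that each port owns at most $\lambda$ edges of each piece and at most $2\lambda\mu$ edges of $\Gamma_0$.*

*Proof.* Split $B$ into $\mu$ simple graphs and treat each of them separately. As long as there is a $\lambda$-edge-connected subgraph with at least two ports, successively remove $\lambda$ maximal forests from this subgraph. Their union is $\lambda$-edge-connected: if it misses an edge of some cut, then each of the forests crosses that cut. We make the union a piece. Root all trees of the forests, and let each port own the edges to its parents.

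At the end, every subgraph with at least two ports has a cut with fewer than $\lambda$ edges. By induction, any $r\ge 1$ ports span at most $\lambda(r-1)$ edges. So we can repeatedly delete a port of degree at most $2\lambda$ and let it own its remaining edges. □

The next lemma counts cuts without reference to the size of the graph. Its proof is a local version of random contraction (see Karger and Stein [10]).

**Lemma 4.** *Let $\Gamma$ be a subgraph of $B$, let $1\le b\le\Delta^5$, and let $q>0$. Assume that every connected set $X$ with $|X|<b$ satisfies $|\partial_\Gamma X|=0$ or $|\partial_\Gamma X|\ge q$. Put $z(S)=1+|\partial_\Gamma S|/q+|S|/b$. Then, for every port $x$ of $\Gamma$,*
$$\sum_{S\ni x\ \mathrm{connected}}\exp\big(-C_0\,z(S)\ln^2\Delta\big)\le1,$$
*where $C_0$ is an absolute constant.*

*Proof.* Start with each port as a cluster of its own, and perform $\lceil\log b\rceil$ rounds. In each round, every cluster with fewer than $b$ ports and a nonempty boundary picks a boundary edge uniformly at random. Then clusters are merged along the picked edges. After $i$ rounds, each cluster is a component of $\Gamma$ or has at least $\min\{2^i,b\}$ ports. Any given edge is picked with probability at most $2\lceil\log b\rceil/q$.

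In each final cluster, take a spanning tree of picked edges. If it has at least $b$ ports, divide it into subtrees with between $b$ and $\Delta^7$ ports. To do so, root it, repeatedly cut off a minimal rooted subtree with at least $b$ ports, and attach the remainder to the last such subtree. We call all the resulting trees *blocks*.

Suppose that a connected set $S\ni x$ meets $r(S)$ blocks and that $i(S)$ tree edges of blocks lie in $\partial_\Gamma S$. A block that meets $S$ either lies inside $S$ or contains such an edge. A block with fewer than $b$ ports is a whole component. Hence $r(S)\le1+i(S)+|S|/b$.

The set $S$ is determined by its blocks, by these $i(S)$ edges, and by one bit for each block. A block is adjacent to at most $\Delta^8$ others. Encoding a connected set of blocks by a closed walk, we see that there are at most $\Delta^{16r}$ choices of $r$ blocks. If each chosen tree edge has weight $\Delta^{-7}$, then the choices inside one block have total weight at most $2(1+\Delta^{-7})^{\Delta^7}\le\Delta^3$. Consequently,
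$$\sum_S\Delta^{-7i(S)-20r(S)}\le\sum_{r\ge1}\Delta^{-r}\le1.$$
The expectation of $7i(S)+20r(S)$ is $O(z(S)\ln\Delta)$. Taking expectations and applying Jensen's inequality to each summand proves the lemma. □

We use the Azuma–Hoeffding inequality in the following form. A sum of martingale differences that lie in intervals of lengths $r_i$ exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_ir_i^2)$. In all probability statements, labels and types are uniform and independent.

**Lemma 5.** *Let $F$ be a nonempty set of edges of which every port owns at most $r$. For each $e\in F$, let $f_e\colon\mathbb Z_p^2\to[-2,2]$ have mean zero. Then, for $x>0$,*
$$\Pr\Big[\sum_{e\in F}f_e(\delta(e))<-x\Big]\le\exp\Big(-\frac{x^2}{32r|F|}\Big).$$

*Proof.* Every set $U$ of nodes of $G$ spans at most $2r|U|$ edges of $F$. So the nodes can be ordered such that each node $v$ has $n_v\le4r$ edges of $F$ joining it to earlier nodes. Reveal the labels in this order. As $G$ has no loops, these $n_v$ edges contribute a martingale difference in $[-2n_v,2n_v]$. Finally, $\sum_vn_v^2\le4r|F|$. □

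A *box* is a product of two cyclic intervals of $\mathbb Z_p$. There are at most $p^4$ boxes, and $\mathbb Z_p^2$ is one of them. For a measure $M$ on $\mathbb Z_p^2$ with total mass $|M|$, let
$$\operatorname{dev}(M)=\max_{X\text{ box}}\big|M(X)-|M|\cdot|X|/p^2\big|.$$
This is the restriction of a seminorm on signed measures. We regard a set of ports as the measure that counts their labels. Put $\gamma_0=2^{-10}k^{-8}$.

**Lemma 6.** *Let $M_0$ and $M_1$ be nonnegative measures, and let $X$ be a uniformly random translate of a box whose sides have length at least $p/k^2$. Then*
$$\mathbb E\min\{M_0(X),M_1(X)\}\ \ge\ \gamma_0\min\{|M_0|,|M_1|\}-\operatorname{dev}(M_0+M_1).$$

*Proof.* Let $g=8k^2$. Divide $\mathbb Z_p^2$ into a grid of $g^2$ cells with side lengths between $p/(2g)$ and $2p/g$. Put
$$y=\frac{\min\{|M_0|,|M_1|\}}{4g^2}-\frac{\operatorname{dev}(M_0+M_1)}2 ,$$
and call a cell *$i$-rich* if its $M_i$-mass is at least $y$.

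Every cell has $(M_0+M_1)$-mass at least $2y$, so it is 0-rich or 1-rich. By averaging, both kinds occur. Thus some 0-rich cell is equal or adjacent to some 1-rich cell. These cells lie in a box with sides of length at most $p/(2k^2)$, which $X$ contains with probability at least $1/(4k^4)$. The expectation is therefore at least $y/(4k^4)$. □

### 2.3 Choosing the Labels

We now define the random variables that have to be controlled. Fix $j$, $\epsilon$, and a piece $\Gamma$. For a port $u$ of $\Gamma$, let $N(u)$ be the set of other ends of the edges of $\Gamma$ that $u$ owns. Let $o(u)=1$ if $u$ is an out-port and $o(u)=-1$ otherwise. For a measure $M$ and a label $a$, put
$$R_u(M,a)=\sum_bM(b)\,\mathbf 1_R\big(o(u)(b-a)\big),\qquad K_u(M,a)=\sum_bM(b)\,\kappa\big(o(u)(b-a)\big).$$
We omit $a$ when $a=\varphi(u)$. Since $H$ and $R$ are boxes,
$$\big|R_u(M,a)-\beta|M|\big|\le\operatorname{dev}(M),\qquad|K_u(M,a)|\le2\operatorname{dev}(M). \tag{3}$$

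Let $\omega(w)$ be $0$ for $w\le2t$, be $1$ for $w\ge3t$, and be linear in between. Define
$$F_u(M_0,M_1,a)=\tfrac18\min\{R_u(M_0,a),R_u(M_1,a)\}-\epsilon\,o(u)K_u(M_1,a),$$
$$g_u(M_0,M_1)=\omega\big(\min\{|M_0|,|M_1|\}\big)\cdot\big(F_u(M_0,M_1,\varphi(u))-\mathbb E_aF_u(M_0,M_1,a)\big),$$
where $a$ is uniform. If one of the two masses exceeds $2\lambda$, we set $g_u(M_0,M_1)=0$ instead. Thus $|g_u|\le6\lambda$. For fixed measures, $g_u$ depends only on $\varphi(u)$ and has mean zero.

*Samples.* A sample is a set $T$ of ports of $\Gamma$, each of which is assigned a bit and an element of $\mathbb Z_p^2$. The assigned element need not be the label of the port. For $i\in\{0,1\}$, let $M_i^u$ be the measure that puts mass $L^{30}$ on the assigned element of each $v\in N(u)\cap T$ with bit $i$. Let $A(T)$ be the set of ports $u$ for which both $|M_0^u|$ and $|M_1^u|$ exceed $2t$.

*Relevant sets.* A connected set $S$ in $\Gamma$ is relevant if $c=|\partial_\Gamma S|$ is positive and $|S|\le\Delta^5c/\lambda$. Since $\Gamma$ is $\lambda$-edge-connected, we then have $c\ge\lambda$. Let $Y_u\subseteq N(u)$ consist of the ports that $S$ separates from $u$, so that $\sum_u|Y_u|=c$. Define
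$$Z=\{u\mid |Y_u|>t\},\qquad W=\{v\mid v\in N(u)\text{ for more than }L^{85}\text{ ports }u\in Z\}.$$
Then
$$|Z|\le cL^{-95},\qquad|W|\le\lambda|Z|L^{-85}\le cL^{-80}. \tag{4}$$
Partition $N(u)\cap W$ into $W_u^1\subseteq S$ and $W_u^0$, which is disjoint from $S$. Partition $N(u)\setminus W$ into $P_u^1$ and $P_u^0$ in the same way. One of $W_u^0,W_u^1$ equals $X_u=Y_u\cap W$, and we call the other one $X_u'$. Put $w_u=\min\{|X_u|,|X_u'|\}$, and note that $w_u\le|Y_u|$.

Let $\epsilon_u=\epsilon\,o(u)$ if $u\in S$, and let $\epsilon_u=-\epsilon\,o(u)$ otherwise. For $Y\subseteq N(u)$, put
$$Q_u(Y)=\tfrac14R_u(Y)+\epsilon_uK_u(Y)-\tfrac14\beta|Y|.$$
The function $Q_u$ is additive, and $|Q_u(Y)|\le3\operatorname{dev}(Y)$ by (3). Grouping the edges of the cut by their owners gives
$$\Psi_\Gamma(S)=\sum_u\big(\tfrac14\beta|Y_u|+Q_u(Y_u)\big). \tag{5}$$
Finally, let $Q_u^*=Q_u(X_u)$ if $|X_u|\le|X_u'|$, and let $Q_u^*=-Q_u(X_u')$ otherwise. All sets defined from $S$ are independent of the labels.

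We avoid all bad events with the local lemma. As in Bilu and Linial [4], the events are indexed by connected sets of all sizes.

**Lemma 7.** *Labels and types can be chosen such that the following statements hold for all $j$, all $\epsilon$, and all pieces $\Gamma$.*

*(a) Both coordinates of every difference are nonzero.*

*(b) Every port $u$ of $\Gamma$ satisfies $\operatorname{dev}(N(u))\le L^{51}$.*

*(c) Every relevant set satisfies $\sum_{u\in Z}\big(\operatorname{dev}(P_u^0)+\operatorname{dev}(P_u^1)\big)\le c/L$.*

*(d) Every relevant set satisfies $\sum_{u\notin Z}Q_u(Y_u)+\sum_{u\in Z}(1-\omega(w_u))Q_u^*\ge-c/L$.*

*(e) Every sample satisfies $\sum_ug_u(M_0^u,M_1^u)\ge-L^{94}|A(T)|-L^{108}|T|$.*

*Moreover, for every set $S$ that is connected in $B$, with $c=|\partial_BS|$ and $h=L^2(c+\mu|S|)/\Delta$:*

*(f) $\Psi_{\Gamma_0}(S)\ge\frac14\beta|\partial_{\Gamma_0}S|-c/L-32L\lambda\mu h$.*

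*(g) At least $|S^\epsilon|/(2m)-2h$ ports of $S^\epsilon$ have type $j$.*

*Proof.* Each failure of one of the statements is a bad event $\mathcal A$. We assign to it a number $h(\mathcal A)\ge1$ such that

1. $\Pr[\mathcal A]\le e^{-2h(\mathcal A)}$,
2. $\mathcal A$ depends on at most $\Delta^{10}h(\mathcal A)$ nodes, and
3. for every node, the sum of $e^{-h(\mathcal A)}$ over the events that depend on it is at most $\Delta^{-11}$.

The local lemma [2] states that all bad events can be avoided if there are numbers $x_{\mathcal A}\in[0,1)$ with $\Pr[\mathcal A]\le x_{\mathcal A}\prod(1-x_{\mathcal A'})$, where the product runs over the other events that share a node with $\mathcal A$. For $x_{\mathcal A}=e^{-h(\mathcal A)}$, properties 2 and 3 show that this product is at least $e^{-2h(\mathcal A)/\Delta}\ge e^{-h(\mathcal A)}$. So the three properties suffice. We start with property 1.

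(a) A given edge fails with probability at most $2/p$. Take $h=14\ln\Delta$.

(b) The ports in $N(u)$ belong to distinct nodes. The failure probability is therefore at most $2p^4e^{-2L^2}$. Take $h=L$.

(c) Take $h=L^2c/\lambda=cL^{-98}$. We may assume $Z\neq\emptyset$. Choose a box and a sign for each of the $2|Z|$ sets. There are at most $(2p^4)^{2|Z|}\le\exp(cL^{-94})$ choices. For a fixed choice, the sum of the signed deviations has at most $\lambda|Z|$ terms of mean zero. Each term depends on one label and has a range of length one. By the definition of $W$, each node occurs in at most $2L^{85}$ terms. Hence the sum exceeds $c/L$ with probability at most
$$\exp\Big(-\frac{(c/L)^2}{L^{85}\lambda|Z|}\Big)\le\exp(-cL^{-92}).$$
A union bound gives property 1.

(d) Take $h=cL^{-98}$ again. The sum involves at most $c$ edges, and each port owns at most $3t$ of them. By Lemma 5, the failure probability is at most $\exp(-cL^{-97}/96)$.

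(e) Call two ports *linked* if they lie in a common set $N(u)$. Both sides of (e) are additive over the components of $T$ under this relation. So we introduce events only for nonempty samples with one component, and we take $h=L|T|$. The statement is trivial if $A(T)$ is empty. Otherwise, grouping the terms by nodes gives at most $|A(T)|$ independent variables of mean zero in $[-12\lambda,12\lambda]$. The square of the allowed deviation is at least $4L^{202}|A(T)||T|$. The failure probability is thus at most $\exp(-L^2|T|/72)$.

(f) Use the number $h$ from the statement. Apply Lemma 5 with $r=2\lambda\mu$ and $F=\partial_{\Gamma_0}S$, noting that $(c/L+32L\lambda\mu h)^2\ge128\lambda\mu ch$.

(g) Use the same $h$. The number $V$ of ports in question is binomial with mean $|S^\epsilon|/m$. Hence $\mathbb E e^{-V}\le e^{-|S^\epsilon|/(2m)}$, and Markov's inequality applies.

We turn to properties 2 and 3. For a piece, Lemma 4 applies with $q=\lambda$ and $b=\Delta^5$, and relevant sets have $z(S)\le3c/\lambda$. For $B$, it applies with $q=\Delta/2$ and $b=\Delta/(2\mu)$, because a port in a set of size less than $b$ has at least $\Delta/2$ edges leaving the set. This also shows that $(c+\mu|S|)/\Delta\ge\frac12$, and hence $z(S)\le4(c+\mu|S|)/\Delta$. So all events in (c), (d), (f), and (g) have $h\ge L^2z(S)/4$, which implies
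$$e^{-h}\le e^{-L}\exp\big(-C_0\,z(S)\ln^2\Delta\big).$$

Such an event depends only on nodes with a port within distance two of $S$. There are at most $3\Delta^2|S|\le\Delta^{10}h$ of these. Conversely, if the event depends on a given node, then $S$ contains one of at most $6\Delta^2$ ports. Each port lies in at most $\Delta$ pieces, and there are at most $2k^2\le\Delta$ pairs $(j,\epsilon)$. By Lemma 4, these events contribute at most $\Delta^{O(1)}e^{-L}$ to the sum in property 3.

An event in (e) depends on at most $\Delta|T|$ nodes, each with a port adjacent to $T$. Every port is linked to at most $\Delta^2$ others. So, within one piece, a given port lies in at most $(2p^2\Delta^4)^r$ samples of size $r$ with one component. These events also contribute at most $\Delta^{O(1)}e^{-L}$, as do those in (b). The events in (a) contribute at most $2\Delta^{-13}$. Property 2 is immediate for (a) and (b). All implicit constants are absolute, so property 3 holds if $C_1$ is large enough. □

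From now on, the labels and types are fixed as in Lemma 7.

### 2.4 Cuts in a Piece

A dense part of a cut depends on too few labels for a direct union bound. We handle it by replacing $W$ with a small sample, in the spirit of Sapozhenko's approximation method [14].

**Lemma 8.** *Every relevant set in a piece satisfies $\sum_{u\in Z}g_u(W_u^0,W_u^1)\ge-3c/L$.*

*Proof.* Form $T$ by keeping each port of $W$ independently with probability $L^{-30}$. Assign to each port of $T$ its true label, and give it the bit 1 exactly if it lies in $S$. Call a port $u$ *accurate* if $M_i^u$ and the measure $W_u^i$ differ by at most $L^{81}$ on every box, for both values of $i$. Let $J$ be the set of ports that are not accurate.

By Hoeffding's inequality, a port lies in $J$ with probability at most $4p^4e^{-2L^2}$. Only ports with a neighbor in $W$ can lie in $J$, and there are at most $\Delta|W|$ of them. By (4), both $|T|$ and $|J|$ have expectation at most $cL^{-110}$. Fix an outcome with $|T|+|J|\le2cL^{-110}$.

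If $u\notin Z$ is accurate, then $w_u\le t$, and so $u\notin A(T)$ and $g_u(M_0^u,M_1^u)=0$. Thus $|A(T)|\le|Z|+|J|\le2cL^{-95}$.

Now let $u\in Z$ be accurate. All masses involved are at most $2\lambda$. Replacing $W_u^i$ by $M_i^u$ changes the factor $\omega$ by at most $L^{-14}$, and it changes every value of $F_u$ by at most $4L^{81}$. Hence it changes $g_u$ by at most $7L^{86}$. Each port in $J$ causes an error of at most $12\lambda$. By Lemma 7(e),
$$\sum_{u\in Z}g_u(W_u^0,W_u^1)\ge-L^{94}|A(T)|-L^{108}|T|-7L^{86}|Z|-12\lambda|J|\ge-3c/L.\qquad\square$$

Put $\gamma=2^{-14}k^{-12}$, so that $\beta/4\ge\gamma_0\beta/8\ge2\gamma$.

**Lemma 9.** *For every piece $\Gamma$ and every set $S$ of its ports,*
$$\Psi_\Gamma(S)\ge\gamma\,|\partial_\Gamma S|-\Delta^{-3}|S|.$$

*Proof.* By additivity, we may assume that $S$ is connected. Let $c=|\partial_\Gamma S|$. If $S$ is not relevant, then $c\le\lambda\Delta^{-5}|S|\le\Delta^{-4}|S|$, and the trivial bound $\Psi_\Gamma(S)\ge-c$ suffices. So let $S$ be relevant.

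For $u\in Z$, put $\eta_u=\operatorname{dev}(N(u))+\operatorname{dev}(P_u^0)+\operatorname{dev}(P_u^1)$. The triangle inequality, (4), and Lemma 7(b) and (c) give
$$\operatorname{dev}(X_u\cup X_u')\le\eta_u,\qquad\sum_{u\in Z}\eta_u\le2c/L. \tag{6}$$

Fix $u\in Z$. Since $Y_u\setminus X_u$ is one of $P_u^0$ and $P_u^1$, the summand of $u$ in (5) is at least $\frac14\beta|Y_u\setminus X_u|-3\eta_u+D_u$, where
$$D_u=\tfrac14\beta|X_u|+Q_u(X_u)=\tfrac14R_u(X_u)+\epsilon_uK_u(X_u).$$
We bound $D_u$ in two ways. First, $|Q_u(X_u)+Q_u(X_u')|\le3\eta_u$ by (6). Therefore
$$D_u\ge\tfrac14\beta|X_u|+Q_u^*-3\eta_u. \tag{7}$$

For the second bound, we have
$$\epsilon_uK_u(X_u)\ge-\epsilon\,o(u)K_u(W_u^1)-2\eta_u .$$
If $u\notin S$, this holds because $X_u=W_u^1$. If $u\in S$, then $X_u=W_u^0$, and it follows from (3) and (6). Furthermore,
$$R_u(X_u)\ge\min\{R_u(W_u^0),R_u(W_u^1)\}\quad\text{and}\quad R_u(X_u)\ge\beta|X_u|-w_u-\eta_u.$$
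The latter inequality is trivial if $w_u=|X_u|$. Otherwise it follows from (3), (6), and $R_u(X_u')\le w_u$. We add the two inequalities with weights $\frac18$ and $\frac{\gamma_0}8$ and obtain
$$D_u\ge F_u(W_u^0,W_u^1,\varphi(u))+\tfrac{\gamma_0}8\big(\beta|X_u|-w_u\big)-3\eta_u.$$
Since $\mathbb E_aK_u(W_u^1,a)=0$, Lemma 6 shows that $\mathbb E_aF_u(W_u^0,W_u^1,a)\ge(\gamma_0w_u-\eta_u)/8$. Hence
$$\omega(w_u)D_u\ge g_u(W_u^0,W_u^1)+\omega(w_u)\big(\tfrac{\gamma_0}8\beta|X_u|-4\eta_u\big). \tag{8}$$

Multiply (7) by $1-\omega(w_u)$ and add (8). This shows that the summand of $u\in Z$ in (5) is at least
$$2\gamma|Y_u|+(1-\omega(w_u))Q_u^*+g_u(W_u^0,W_u^1)-7\eta_u.$$
The summand of a port $u\notin Z$ is at least $2\gamma|Y_u|+Q_u(Y_u)$. Summing over all ports and using Lemma 7(d), Lemma 8, and (6), we get $\Psi_\Gamma(S)\ge2\gamma c-18c/L\ge\gamma c$. □

### 2.5 Combining the Pieces

The pieces need almost no help from the $s$ spare colors. The term $\mu^2/\Delta$ comes from the remainder $\Gamma_0$.

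**Theorem 1.** *There is an absolute constant $C$ such that, for all $k\ge3$, $\Delta\ge2$, and $\mu\ge1$, every $(\Delta,\mu)$-graph $G$ satisfies*
$$\chi_k(G)\le\Delta+\big\lceil(k\log\Delta)^C\mu^2/\Delta\big\rceil.$$

*Proof.* Since $k\log\Delta\ge3$, we can choose an absolute constant $C$ with $L^{220}\le(k\log\Delta)^C$.

If (1) fails, then the claimed bound is at least $2\Delta$. Order the nodes arbitrarily. The forward edges and the backward edges form two acyclic graphs, and König's theorem colors each of them with $\Delta$ colors.

Now assume (1). By Lemmas 1 and 2, it remains to verify (2). Let $S$ be connected in $B$, and let $c$ and $h$ be as in Lemma 7(f). By (1),
$$32L\lambda\mu h\le c/L+L^{104}\mu^2|S|/\Delta.$$
Every port lies in at most $\Delta$ pieces. Summing Lemma 9 over all pieces and adding Lemma 7(f) yields
$$\Psi_B(S)\ge\gamma c-\frac{2c}L-\Big(\frac1{\Delta^2}+\frac{L^{104}\mu^2}\Delta\Big)|S|. \tag{9}$$

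Regularity gives $|S^\epsilon|\ge|S|/2-c/(2\Delta)$. By Lemma 7(g), the number of ports of type $j$ in $S^\epsilon$ is therefore at least
$$\frac{|S|}{4k^2}-3h\ \ge\ \frac{|S|}L-\frac{3L^2c}\Delta.$$
We have $L^{106}\mu^2/\Delta\le s\le2L^{-110}\Delta$. So the second term of (2) is at least $L^{105}\mu^2|S|/\Delta-c/L$. Its sum with the right-hand side of (9) is nonnegative, because $\gamma\ge3/L$. □

## 3 The Term $\mu^2/\Delta$ is Necessary

For the lower bound, we attach $\mu$ parallel 2-cycles to a small set of nodes of full degree. A color that leaves this set cannot enter it, so it is missing at one of its in-ports.

Let $1\le\mu\le\Delta$ and $a=\lceil\Delta/\mu\rceil$. Choose positive integers $m_1,\dots,m_a\le\mu$ with $m_1=\mu$ and sum $\Delta$. On the node set $\mathbb Z_{a+1}$, take $m_j$ copies of $(i,i+j)$ for all $i$ and all $1\le j\le a$.

Add a node $u$. Choose any $\Delta-\mu$ of the $(a+1)\mu$ edges of the form $(i,i+1)$, and replace each of them by $(i,u)$ and $(u,i+1)$. Finally, add a node $v$, together with $\mu$ copies of $(u,v)$ and $\mu$ copies of $(v,u)$. The result is a $(\Delta,\mu)$-graph $G$ in which every node of $U=\mathbb Z_{a+1}\cup\{u\}$ has indegree exactly $\Delta$.

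**Theorem 2.** *For all $1\le\mu\le\Delta$, there is a $(\Delta,\mu)$-graph $G$ such that $\chi_k(G)\ge\Delta+\lceil\mu^2/(4\Delta)\rceil$ for every $k\ge3$.*

*Proof.* Consider a 3-cycle coloring of the graph above with $\Delta+x$ colors. The copies of $(u,v)$ have $\mu$ distinct colors, and none of these occurs on a copy of $(v,u)$. Each of these color classes thus has one more tail than heads in $U$. It has at most $|U|$ tails in $U$, so some node of $U$ has no incoming edge of that color.

Exactly $x$ colors are missing from the incoming edges of each node of $U$. Hence $x|U|\ge\mu$. The theorem follows from $|U|=a+2\le4\Delta/\mu$. □

## 4 3-Cycle Colorings of Simple Graphs

Theorem 1 gives the bound $\Delta+1$ only if $\Delta$ is large. For simple graphs and $k=3$, an elementary argument removes this restriction. The case $\Delta=2$ of the next lemma is due to Bläser and Manthey [5].

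**Lemma 10.** *Let $\Delta$ be even, and let $G$ be a $(\Delta,1)$-graph with total degrees at most $2\Delta-1$. Then $G$ is the edge-disjoint union of two $(\Delta/2,1)$-graphs without 2-cycles.*

*Proof.* Every node has at most one port of degree $\Delta$. Call it the *main port* of the node, and choose the main port arbitrarily if there is no such port.

We build an undirected multigraph on the ports. An edge of $G$ that is not in a 2-cycle joins its two ports. Each 2-cycle is represented by one *special* edge between the main ports of its nodes. While a main port has two special edges, detach them from it and attach both to a new vertex. Orient the resulting multigraph such that indegree and outdegree differ by at most one at every vertex. This is possible by the usual Euler tour argument.

Color an ordinary edge red if it is oriented from its out-port to its in-port, and blue otherwise. If the special edge of a 2-cycle is oriented from its end at $u$ to its end at $v$, color $(u,v)$ red and $(v,u)$ blue. No 2-cycle is monochromatic.

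At an out-port, red corresponds to edges oriented away from the node. At an in-port, it corresponds to edges oriented towards the node. Each detached pair contributes one edge of each color to both ports. Thus the numbers of red and blue edges differ by at most one at a main port, and by at most two at any other port. The latter has degree at most $\Delta-1$. Since $\Delta$ is even, no port has more than $\Delta/2$ edges of either color. □

**Theorem 3.** *Every $(\Delta,1)$-graph $G$ satisfies $\chi_3(G)\le\Delta+1$. If $\Delta$ is even and all total degrees are at most $2\Delta-1$, then $\chi_3(G)\le\Delta$.*

*Proof.* The second statement follows from Lemma 10 and König's theorem. If $\Delta$ is odd, applying it with $\Delta+1$ gives the first statement.

If $\Delta$ is even, make $G$ regular as in Section 2, and take a cycle cover. Drop one edge from each of its 2-cycles, and use the rest of the cover as one color class. This class touches every node. So the second statement applies to the uncolored edges. □

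By Theorem 2, the bound $\Delta+1$ is attained for every $\Delta$. The following example shows that the second statement of Theorem 3 fails for $\Delta=3$.

Take a 2-cycle on nodes $u$ and $v$. Take a copy of $K_{3,3}$, directed from one side to the other, in which $u$ is one of the three tails and all other nodes are new. Delete one of its edges $(u,z)$. Do the same for $v$, deleting $(v,z')$. In any 3-cycle coloring with three colors, two of the colors form perfect matchings of each copy. Hence a further edge entering $z$ has the color of $(u,v)$, and a further edge entering $z'$ has the color of $(v,u)$. So if edges $e_1,e_2,e_3,e_4$ enter $v,z,z',u$, respectively, then consecutive edges in this sequence have different colors.

Now take a reversed copy of the whole gadget, and let $e_3,e_1,e_4,e_2$ leave its copies of $v,z,z',u$, respectively. The graph is simple, its in- and outdegrees are at most three, and its total degrees are at most five. But $e_1,\dots,e_4$ would need four different colors.

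## 5 Open Problems

We do not know whether the logarithmic factor in Theorem 1 is needed. For fixed $k$, the worst case might be $\Delta+\lceil\Theta(\mu^2/\Delta)\rceil$. It would also be useful to find the coloring of Theorem 1 in polynomial time. Only the choice of labels and types stands in the way, since Lemma 7 involves exponentially many events.

A second question is when the spare color can be saved. Does every $(\Delta,1)$-graph with total degrees at most $2\Delta-1$ have a $k$-cycle coloring with $\Delta$ colors, provided that $\Delta$ is large compared to $k$? Theorem 3 answers this only for $k=3$ and even $\Delta$.
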